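# The Exact Chi-Square Robust Value That a Feature Trajectory Can Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Q-learning with function approximation reads its trajectory only through features and rewards, and its guarantees require the features to be nearly closed under the robust Bellman operator. We ask what such a trajectory proves about the $\chi^2$-robust value when closure is not assumed. For every discount $\gamma$, radius $\delta$ and feature process, we determine exactly the worst robust value among all ergodic MDPs that generate the process. It solves a contractive Bellman equation in which the dual variable is a state. For Markov features, this value can fall below the limit of robust Q-learning by almost the whole range of returns, and it becomes an entropic value as $\gamma\uparrow1$. The optimal rate for certifying it from $n$ transitions is, up to logarithms, $n^{-\min\{1/2,\ \log(1/\gamma)/\log(1+\delta)\}}$.

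## I. Introduction

A robust value is a promise that a policy will earn a certain return even if the transition probabilities shift. When this value is learned with function approximation, approximation errors may make the promise weaker, or they may make it false.

Mandal, Murthy and Srikant [1] learn $\chi^2$-robust Q-functions from one trajectory. They use three feature classes: one for the Q-function, one for the dual variable, and one for a scale variable. Their one-sided discrepancy lemma shows that a poor dual or scale function can only lower the mean Bellman target. No such statement is available for the Q-class, whose effect is bounded by a closure error that the learner does not know. This suggests a question. *If nothing is assumed about the three approximation errors, what is the largest robust value that the observed features and rewards justify?*

Without robustness the question is trivial, since the law of the observations determines the expected return. With rectangular uncertainty there are two difficulties.

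The first is that the robust value depends on when randomness is drawn. An outcome that appears in the features in one step may have been settled over several steps, in a coordinate that the features ignore. The adversary then gets several chances to bias it. We must therefore optimize over hidden state spaces of arbitrary size.

The second is that the resulting quantity has no apparent recursion. The ambiguity set is rectangular over the true states, but not over the features.

Both difficulties are resolved by the square root of a conditional second moment in the $\chi^2$ dual, which is the term that obstructs sampling in [1]. This term is an $L^2$ norm, so it can be averaged over hidden states by the tower property. That gives a recursive lower bound. A splitting lemma then shows that the bound is exact.

### A. Contributions

**1) An exact Bellman equation.** Theorem 4 computes the infimum of the robust value over all finite ergodic MDPs with a given feature law. The features need not be Markov. The theorem also gives a deterministic feature-based policy that maximizes this infimum. Corollary 5 writes the value as the supremum of a concave objective that is linear in the data law, a multistep counterpart of the variational target of [1].

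**2) The price of not assuming closure.** Observing the full state does not allow a higher certificate when the state space is large (Theorem 6). For Markov features and a stationary policy, the long-horizon certificate is an entropic value with budget $\log(1+\delta)$ per step (Theorem 7). For every $\delta>0$, its distance from the limit of robust Q-learning can approach $2/(1-\gamma)$ (Section VII).

**3) The optimal rate from one trajectory.** For Markov features, Theorem 8 gives upper and lower bounds that match up to logarithms. The exponent is $1/2$ exactly when $\gamma^2(1+\delta)\le1$.

### B. Related Work

**Robust RL with function approximation:** Rectangular robust MDPs are due to [2], [3]. Guarantees with function approximation use contraction of a projected operator [5], [6], or exact or approximate robust Bellman closure [1], [7], [8]. We assume neither, and we know of no earlier determination of what remains identifiable without them.

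**Nested risk measures:** Nested risk depends on the filtration, and entropic risk is essentially the only law-invariant time-consistent exception [11]. The closest earlier work is by Xin and Shapiro [9], who bound nested law-invariant risk measures, with average value-at-risk as the main case. Iancu, Petrik and Subramanian [10] compare nested and static measures on a given tree. Here the hidden filtration is optimized while an entire controlled observation process is held fixed.

**Borrowed ideas:** Carrying a dual threshold as a state comes from CVaR control [12], and multiplicative adversarial budgets appear in [13]. Our lower bound on the robust value is related to composition of order-two Rényi divergence [14], [15]; the main work here is its converse. The duality between entropy constraints and exponential costs is classical [16], [17].

**Hidden state:** Sutton and Barto [18, §11.6] show that the Bellman error is not determined by the law of features and rewards. Hiding structure in random state labels is a standard lower-bound device; see, e.g., [19]. Robust POMDPs [20] start from a given latent state space, whereas ours is unknown.

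## II. Problem Formulation and Certifiable Value

Fix a finite action set $\mathcal A$, a finite set $\mathcal X$ of feature values, and a reward $r:\mathcal X\times\mathcal A\to[-1,1]$. Let $\gamma\in(0,1)$ and $\delta>0$, and put
$$B=\frac1{1-\gamma},\qquad c=\sqrt{1+\delta},\qquad \bar\eta=B\,\frac{c+1}{c-1},\qquad J=[-B,\bar\eta].$$

For a law $\lambda$ on a finite set, write $\|f\|_\lambda=(\sum_j\lambda_jf_j^2)^{1/2}$. The robust expectation has the dual form [4]
$$\sigma_\lambda(v):=\min_{q\ll\lambda,\ \chi^2(q\|\lambda)\le\delta}\mathbb E_qv=\sup_{\zeta\in\mathbb R}\big\{\zeta-c\,\|(\zeta-v)_+\|_\lambda\big\}.\tag{1}$$
In particular, it is monotone in $v$ and depends only on the distribution of $v$.

### A. Models and Feature Laws

A *model* $M$ consists of a finite state space, a nominal kernel $P$, a feature map $s\mapsto x(s)\in\mathcal X$, and an initial state $s_0$ with $x(s_0)=x_0$. The reward at $(s,a)$ is $r(x(s),a)$. To recover the setting of [1], let $x(s)$ list the reward and the three feature vectors of each action at $s$. The algorithm of [1] then uses the data only through $X_t=x(S_t)$ and $A_t$.

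Data are generated by a behavior policy $\pi_b(a\mid x)>0$. A model is *ergodic* if its behavior chain is irreducible and aperiodic, which is the mixing assumption of [1].

A *history* is a value $h$ of $H_t=(X_0,A_0,\dots,X_t)$ that has positive probability. Its depth is $t$, its extensions are written $hay$, and $r(h,a)$ is the reward at its last feature. The *feature law* is
$$p(y\mid h,a)=\Pr(X_{t+1}=y\mid H_t=h,\ A_t=a).$$
We write $\|f(Y)\|_{h,a}$ for the $L^2$ norm under $p(\cdot\mid h,a)$.

**Assumption 1 (Ergodicity).** The set $\mathfrak M(p)$ of ergodic models with feature law $p$ is nonempty.

This assumption is in force throughout. The next one is used only in Theorems 6–8 and the examples. It concerns the observations alone.

**Assumption 2 (Markov features).** We have $p(y\mid h,a)=\bar P(y\mid x,a)$, where $x$ is the last feature of $h$. The model $\bar M$ with state space $\mathcal X$ and kernel $\bar P$ is ergodic.

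### B. The Certifiable Value

A *policy* $\pi$ is a deterministic map from histories to actions. A *$\pi$-history* is one whose actions agree with $\pi$. The robust value of $\pi$ in $M$ is the bounded solution of
$$V(h,s)=r(h,a)+\gamma\,\sigma_{P(\cdot\mid s,a)}\big(s'\mapsto V(h\,a\,x(s'),s')\big),\qquad a=\pi(h).\tag{2}$$
It satisfies $|V|\le B$. Write $V_M^\pi=V(x_0,s_0)$. For a stationary policy this is the usual rectangular robust value. Define
$$U^\pi=\inf_{M\in\mathfrak M(p)}V_M^\pi,\qquad U^*=\sup_\pi U^\pi .$$
Thus $U^\pi$ is the largest promise about $\pi$ that holds in every model compatible with the feature law.

## III. A Shortfall Reformulation

Given a history, the value of the true state is a random variable. We track its root-mean-square shortfall below each level $\eta$.

### A. The Shortfall Operator

A *shortfall function* $W$ assigns to each history a nondecreasing, 1-Lipschitz function $W(h,\cdot)$ with
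$$(\eta-B)_+\le W(h,\eta)\le(\eta+B)_+ .$$
Let $\Delta(W,W')$ be the least $e\ge0$ such that
$$W(h,\eta-e)\le W'(h,\eta)\le W(h,\eta+e)\quad\text{for all }h,\eta.$$
Then $\sup|W-W'|\le\Delta(W,W')\le2B$. The metric $\Delta$ is complete, because a Cauchy sequence converges uniformly and these inequalities pass to the limit. Define
$$(\mathcal T_aW)(h,\eta)=\inf_{\zeta\in\mathbb R}\Big\{\big(\eta-r(h,a)-\gamma\zeta\big)_++\gamma c\,\|W(haY,\zeta)\|_{h,a}\Big\}.\tag{3}$$
The operator $\mathcal T^\pi$ uses $a=\pi(h)$, and $\mathcal T^*=\min_a\mathcal T_a$.

**Lemma 1 (Compact interval and contraction).**

(a) Let $G$ be continuous, with $G(-B)=0$ and $G(\zeta)\ge(\zeta-B)_+$. For every real $w$, both $\inf_\zeta\{(w-\zeta)_++cG(\zeta)\}$ and $\sup_\zeta\{\zeta-cG(\zeta)\}$ are attained in $J$.

(b) For every shortfall function $W$ and every $\eta\ge\bar\eta$,
$$\eta-(\mathcal T_aW)(h,\eta)=r(h,a)+\gamma\max_{\zeta\in J}\big\{\zeta-c\|W(haY,\zeta)\|_{h,a}\big\}.\tag{4}$$

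(c) The operators $\mathcal T^\pi$ and $\mathcal T^*$ map shortfall functions to shortfall functions, preserve order, and are $\gamma$-contractions for $\Delta$.

Parts (b) and (c) remain true if each $p(\cdot\mid h,a)$ is replaced by nonnegative weights of total mass at least one.

*Proof.* In either problem of (a), a point $\zeta<-B$ is no better than $-B$. A point $\zeta>\bar\eta$ is worse than $-B$ by at least $c(\zeta-B)-(\zeta+B)>0$. This proves (a).

Part (a) applies to $G(\zeta)=\|W(haY,\zeta)\|_{h,a}$. Since $r+\gamma\zeta\le\bar\eta$ on $J$, part (b) follows.

For (c), expression (3) is an infimum of nondecreasing 1-Lipschitz functions of $\eta$. Taking $\zeta=-B$ bounds it by $(\eta+B)_+$. It is at least $(\eta-B)_+$ because
$$(\eta-r-\gamma\zeta)_++\gamma(\zeta-B)_+\ge(\eta-r-\gamma B)_+ .$$
Order preservation is immediate. A change of variable shows that shifting the argument of $W$ by $e$ shifts that of $\mathcal T_aW$ by $\gamma e$. Together these give the contraction. ∎

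Let $W^\pi$ and $W^*$ be the fixed points. Under Assumption 2, $W^*$ depends on $h$ only through its last feature.

**Lemma 2 (Comparison).** Fix $\pi$, consider only $\pi$-histories, and write $a=\pi(h)$.

(a) If $0\le D(h,\eta)\le(\eta+B)_+$ and $D\le\mathcal T^\pi D$, then $D\le W^\pi$.

(b) Let $\eta(h)$ and $w(h)\ge(\eta(h)-B)_+$ be numbers such that $\eta(hay)=\zeta(h)$ does not depend on $y$. If
$$w(h)\ge\big(\eta(h)-r(h,a)-\gamma\zeta(h)\big)_++\gamma c\,\|w(haY)\|_{h,a}\tag{5}$$
for every $h$, then $W^\pi(h,\eta(h))\le w(h)$.

*Proof.* Formula (3) preserves order on all nonnegative functions. So in (a), $D$ lies below every iterate of $\mathcal T^\pi$ started from $(\eta+B)_+$, and these iterates converge to $W^\pi$.

For (b), the inequality $W^\pi(h,\eta(h)-e)\le w(h)$ holds for all $h$ when $e=2B$. If it holds for $e$, then the choice $\zeta=\zeta(h)-e$ in (3), together with (5), shows that it holds for $\gamma e$. Iterate and use continuity. ∎

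### B. Splitting One Transition

The next lemma shows how much shortfall can be created by letting a hidden state carry partial information about the next transition.

**Lemma 3 (Splitting).** Let $\lambda$ be a law on a finite set, let $|v|\le B$, and let $\eta\in\mathbb R$. Then $\lambda$ is a finite mixture $\sum_j\alpha_j\lambda_j$ of laws such that
$$\Big(\sum_j\alpha_j\big(\eta-\sigma_{\lambda_j}(v)\big)_+^2\Big)^{1/2}\ge\inf_\zeta\big\{(\eta-\zeta)_++c\,\|(\zeta-v)_+\|_\lambda\big\}.\tag{6}$$

*Proof.* Put $f=(\eta-v)_+$ and $k(\mu)=\|f\|_\mu-c\,\mathbb E_\mu f$. The function $F_\mu(\zeta)=\zeta-c\|(\zeta-v)_+\|_\mu$ is concave. When $\|f\|_\mu>0$, it is differentiable at $\eta$, with derivative $k(\mu)/\|f\|_\mu$.

Suppose first that $k(\lambda)<0$. Then $F_\lambda$ has a maximizer $\zeta^*\le\eta$, and
$$\eta-\sigma_\lambda(v)=\eta-\zeta^*+c\|(\zeta^*-v)_+\|_\lambda .$$
So the trivial mixture satisfies (6).

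Now suppose that $k(\lambda)\ge0$. We show by induction on the support size that $\lambda$ is a finite mixture of laws with $k=0$. There is nothing to prove if $k(\lambda)=0$. Point masses have $k\le0$, so if $k(\lambda)>0$, then $\lambda$ has at least two atoms. Move mass between two of them, in each of the two directions, until $k$ reaches zero or an atom disappears. The law $\lambda$ is a mixture of the two endpoints. Each endpoint either has $k=0$, or has $k>0$ and smaller support. This completes the induction.

If $k(\mu)=0$ and $\|f\|_\mu>0$, then $\eta$ maximizes $F_\mu$, so $\eta-\sigma_\mu(v)=c\|f\|_\mu$. Hence $(\eta-\sigma_\mu(v))_+\ge c\|f\|_\mu$ for every component. Second moments are linear in the law, so the left side of (6) is at least $c\|f\|_\lambda$. This is the objective on the right at $\zeta=\eta$. ∎

## IV. Single-Trajectory Certification Algorithm

Under Assumption 2, we solve the shortfall equation with upper confidence bounds in place of the transition probabilities. Lemma 1 allows these weights to be left unnormalized.

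**Algorithm 1.** *Input:* $n$ consecutive transitions and a level $\alpha\in(0,1)$.

1. Let $\widehat P$ be the empirical feature kernel, and let $N$ be the smallest number of visits to a pair $(x,a)$. If $N=0$, return $\widehat U=-B$ and any policy.
2. Set
$$\xi=\sqrt{\frac{\log(2|\mathcal X|^2|\mathcal A|n/\alpha)}{N}},\qquad P^+(y\mid x,a)=\Big(\sqrt{\widehat P(y\mid x,a)}+\xi\Big)^2 .$$
3. Let $\widehat{\mathcal T}$ be $\mathcal T^*$ with weights $P^+$, and compute its fixed point $\widehat W(x,\eta)$.
4. Return $\widehat U=\bar\eta-\widehat W(x_0,\bar\eta)$ and the following policy $\widehat\pi$. Start from $\eta_0=\bar\eta$. At time $t$, choose $(A_t,\eta_{t+1})\in\mathcal A\times J$ to be a minimizing pair $(a,\zeta)$ in $(\widehat{\mathcal T}\widehat W)(X_t,\eta_t)$.

Ties are broken by a fixed rule. The memory of the policy is the single number $\eta_t$.

*Remark (Computation).* Restrict $\zeta$ to a grid in $J$ of spacing $\tau$ that contains $-B$. Rounding $\zeta$ down shows that the restricted operator lies between $(\widehat{\mathcal T}W)(x,\eta)$ and $(\widehat{\mathcal T}W)(x,\eta+\gamma\tau)$. Hence $k$ sweeps compute $\widehat W$ to within $2B\gamma^k+\gamma B\tau$.

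## V. Main Results

**Theorem 4 (Exact certifiable value).** For every $\gamma\in(0,1)$, $\delta>0$ and policy $\pi$,
$$U^\pi=\bar\eta-W^\pi(x_0,\bar\eta).$$
Moreover,
$$U^*=\bar\eta-W^*(x_0,\bar\eta)=\max_{a\in\mathcal A,\ \zeta\in J}\Big\{r(x_0,a)+\gamma\Big(\zeta-c\,\|W^*(x_0aY,\zeta)\|_{x_0,a}\Big)\Big\}.\tag{7}$$
The value $U^*$ is attained by the policy that starts from $\eta_0=\bar\eta$ and takes $(A_t,\eta_{t+1})$ to be a minimizing pair in $(\mathcal T^*W^*)(H_t,\eta_t)$.

The usual robust Bellman equation has the form (7), with the hinge $(\zeta-V(Y))_+$ in place of $W^*$. The hinge treats all states behind a feature as having one value. The function $W^*$ allows for every spread of values that the feature law permits.

**Corollary 5 (Variational form).** Let $r_t$ be the reward at time $t$ under $\pi$ and $p$. Then
$$U^\pi=\sup\left\{\eta_0-\frac{\bar u}2-\frac12\,\mathbb E\sum_{t=0}^T(\gamma c)^{2t}\,\frac{(\eta_t-r_t-\gamma\eta_{t+1})_+^2}{u_t}\right\}.\tag{8}$$
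The supremum is over $T\ge0$, constants $\eta_0$ and $\bar u$, and functions $\eta_{t+1}$ and $u_t>0$ of $H_t$. The constraints are $\eta_{T+1}=-B$ and $\sum_{t\le T}u_t\le\bar u$ almost surely.

For fixed $T$, the objective is jointly concave, and one rollout of $\pi$ estimates it without bias. Restricting $\eta$ and $u$ to any function classes leaves a valid lower bound in every model. No Q-class appears. In the target of [1] the scale is charged through its mean, whereas in (8) it is charged through the largest value of its sum along a path.

The next theorem concerns learners that also see the state. Let $\bar M_K$ have state space $\mathcal X\times\{1,\dots,K\}$ and initial state $(x_0,1)$. Its first coordinate is the feature and follows $\bar P$. Its second is an irrelevant label, redrawn uniformly at each step. With one-hot features of $(x,a)$ and large enough parameter radii, all three approximation errors of [1] vanish in $\bar M_K$.

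**Theorem 6 (Observing the state does not help).** Suppose Assumption 2 holds, and fix $\pi$ and $\epsilon>0$. There is an integer $K_0$ such that the following holds for every $n\ge1$ and every multiple $K$ of $K_0$.

Let $\widehat U$ be any statistic of $n$ transitions, states included. Suppose that $\Pr_M(\widehat U\le V_M^\pi)\ge1-\alpha$ for every $M\in\mathfrak M(p)$ that has the state space, feature map and initial state of $\bar M_K$. Then
$$\Pr\nolimits_{\bar M_K}\big(\widehat U>U^\pi+\epsilon\big)\le\alpha+K_0n^2/K .$$

So when $K\gg n^2$, a valid procedure cannot exploit closure even on an instance where closure holds exactly.

**Theorem 7 (Entropic limit).** Suppose Assumption 2 holds. Let $\pi:\mathcal X\to\mathcal A$ be a stationary policy whose feature chain is irreducible. Let $\Lambda(\theta)$ be the logarithm of the spectral radius of the matrix with entries $e^{-\theta r(x,\pi(x))}\bar P(y\mid x,\pi(x))$. Then
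$$\lim_{\gamma\uparrow1}(1-\gamma)U^\pi=\sup_{\theta>0}\ -\frac{\Lambda(\theta)+\log(1+\delta)}{\theta}.\tag{9}$$

In this limit, the state-dependent scale of [1] is replaced by the single number $1/\theta$.

**Theorem 8 (Optimal certification rate).** Suppose Assumption 2 holds, and put
$$\kappa=\min\Big\{\frac12,\ \frac{\log(1/\gamma)}{\log(1+\delta)}\Big\}.$$

(a) With probability at least $1-\alpha$, Algorithm 1 satisfies $\widehat U\le U^{\widehat\pi}\le U^*$ and, if $N\ge1$,
$$U^*-\widehat U\le\inf_{k\ge0}\Big\{4\bar\eta\sqrt{|\mathcal X|}\;\xi\sum_{j=1}^k(\gamma c)^j+2B\gamma^k\Big\}.\tag{10}$$
For fixed $\gamma,\delta,\alpha,|\mathcal X|,|\mathcal A|$ and fixed coverage and mixing constants of $\bar M$, the right side is $\widetilde O(n^{-\kappa})$ with probability $1-O(1/n)$.

(b) There is $c_0=c_0(\gamma,\delta)>0$ with the following property. For all large $n$, there are two kernels $\bar P_0,\bar P_1$ with $|\mathcal X|=|\mathcal A|=2$, and with coverage and mixing constants independent of $n$. Every statistic with $\Pr_{\bar P_1}(\widehat U\le U^*)\ge1-\alpha$ satisfies
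$$\Pr\nolimits_{\bar P_0}\big(U^*-\widehat U\ge c_0n^{-\kappa}\big)\ge\tfrac34-\alpha .$$

## VI. Analysis

We first prove the two inequalities in Theorem 4. The remaining results follow from that theorem and from a lemma that tests $U^\pi$ against a change of the feature law.

### A. The Bound Holds in Every Model

Fix $\pi$ and $M\in\mathfrak M(p)$, and let $V$ solve (2). Set
$$D(h,\eta)=\mathbb E\big[(\eta-V(H_t,S_t))_+^2\mid H_t=h\big]^{1/2}.$$
Let $a=\pi(h)$ and $V'=V(H_{t+1},S_{t+1})$. For every $\zeta$, equations (1) and (2) give
$$(\eta-V(h,s))_+\le(\eta-r(h,a)-\gamma\zeta)_++\gamma c\,\mathbb E\big[(\zeta-V')_+^2\mid H_t=h,\ S_t=s\big]^{1/2}.$$
Take the $L^2$ norm over the conditional law of $S_t$ given $h$. Minkowski's inequality and the tower property yield
$$D(h,\eta)\le(\eta-r(h,a)-\gamma\zeta)_++\gamma c\,\|D(haY,\zeta)\|_{h,a}.$$
Lemma 2(a) now gives $D\le W^\pi$. The initial state is deterministic, so $D(x_0,\bar\eta)=\bar\eta-V_M^\pi$. Therefore
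$$U^\pi\ge\bar\eta-W^\pi(x_0,\bar\eta).\tag{11}$$

### B. The Bound Is Approached by Ergodic Models

Fix $\pi$, $T\ge1$ and $\epsilon>0$. On $\pi$-histories of depth $T$, set $W_T(h,\eta)=(\eta-B)_+$. Extend $W_T$ to smaller depths by $\mathcal T^\pi$. The contraction argument of Lemma 1 gives
$$|W_T(x_0,\bar\eta)-W^\pi(x_0,\bar\eta)|\le2B\gamma^T.\tag{12}$$

*Step 1: hidden states.* We define trees and their values backward in depth. At a $\pi$-history of depth $T$ there is one tree, with value $B$.

At a $\pi$-history $h$ of smaller depth, put $a=\pi(h)$. A *tree at $h$* is a finitely supported law $z$ on pairs $(y,z')$, where $p(y\mid h,a)>0$ and $z'$ is a tree at $hay$. Its value is
$$v(z)=r(h,a)+\gamma\,\sigma_z\big(v(Z')\big)\in[-B,B].$$

A *forest at $h$* is a finitely supported law on trees at $h$. The unique forest at each history of depth $T$ is called *admissible*. At smaller depth, let $\mathcal L(h)$ be the set of laws of $(Y,Z')$ under which

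- $Y$ has law $p(\cdot\mid h,a)$, and
- the law of $Z'$ given $Y=y$ is an admissible forest at $hay$.

A forest with weights $\alpha_j$ on trees $z_j$ is *admissible* if the mixture $\sum_j\alpha_jz_j$ belongs to $\mathcal L(h)$. By backward induction, $\mathcal L(h)$ and the set of admissible forests are nonempty and convex.

*Step 2: forests realize the shortfall.* We claim that, for every $\eta$,
$$\sup_{\mu\text{ admissible at }h}\|(\eta-v)_+\|_\mu\ge W_T(h,\eta).\tag{13}$$
This is an equality at depth $T$. Assume it for the successors of $h$, and write $G_\lambda(\zeta)=\|(\zeta-v(Z'))_+\|_\lambda$. Forests at different successors can be chosen separately, so
$$\sup_{\lambda\in\mathcal L(h)}G_\lambda(\zeta)\ge\|W_T(haY,\zeta)\|_{h,a}\quad\text{for every }\zeta.\tag{14}$$

Write $r=r(h,a)$. Apply Lemma 3 to $\lambda\in\mathcal L(h)$ at the level $(\eta-r)/\gamma$. The components are trees at $h$, and they form an admissible forest. With Lemma 1(a), this shows that the left side of (13) is at least
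$$\sup_{\lambda\in\mathcal L(h)}\ \min_{\zeta\in J}\ \big\{(\eta-r-\gamma\zeta)_++\gamma c\,G_\lambda(\zeta)\big\}.$$

We use Fan's minimax theorem [21]. It permits exchanging the minimum and the supremum when the function is continuous and convex in a variable ranging over a compact convex set, and concave in a variable ranging over any convex set. Here $G_\lambda(\zeta)$ is continuous and convex in $\zeta$. It is concave in $\lambda$, being the square root of a linear function. Exchanging the two operations and using (14) proves (13).

*Step 3: a single root.* Each $\lambda\in\mathcal L(x_0)$ is itself a tree, and the point mass at this tree is admissible. By (1), Lemma 1(a), the same minimax theorem, (14) and (4),
$$\inf_{\lambda\in\mathcal L(x_0)}v(\lambda)=r+\gamma\max_{\zeta\in J}\Big\{\zeta-c\sup_\lambda G_\lambda(\zeta)\Big\}\le\bar\eta-W_T(x_0,\bar\eta).$$
Choose $z_0\in\mathcal L(x_0)$ whose value is within $\epsilon$ of this infimum.

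*Step 4: an ergodic model.* Take any $M\in\mathfrak M(p)$, and let $\beta(\cdot\mid h)$ be the conditional law of its state given the history $h$. Add to $M$ the finitely many nodes $(h,z)$ of depth less than $T$ that descend from $z_0$ with positive probability. A node has the last feature of $h$. Start at $z_0$, keep the transitions of $M$, and define the transitions from $(h,z)$ as follows.

- Under $a=\pi(h)$, draw $(y,z')$ from $z$. Move to $(hay,z')$ if its depth is less than $T$. Otherwise move to a state of $M$ drawn from $\beta(\cdot\mid hay)$.
- Under any other action $a$, draw $y$ from $p(\cdot\mid h,a)$, and move to a state of $M$ drawn from $\beta(\cdot\mid hay)$.

Call this model $M^\circ$. Given a history $h$, its state is distributed as an admissible forest while it is among the nodes, and as $\beta(\cdot\mid h)$ afterward. Hence its feature law is $p$.

To restore recurrence, redirect each transition of $M$ into $s_0$ to $z_0$ with probability $1/2$. Call the result $M'$. In $M^\circ$, the states $s_0$ and $z_0$ generate the same feature law. By induction on $k$, the law of the first $k$ observations from any state is therefore the same in $M'$ as in $M^\circ$.

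Every node leads to $M$, and $M$ leads to $z_0$ and hence to every node. All cycles of $M$ retain positive probability. Thus $M'$ is irreducible and aperiodic, and $M'\in\mathfrak M(p)$.

Robust values at depth $T$ are at most $B$, so monotonicity of (1) gives $V^\pi_{M'}\le v(z_0)$. Using (12), and letting $T\to\infty$ and $\epsilon\to0$, we obtain equality in (11).

*Proof of Theorem 4.* The formula for $U^\pi$ has just been proved. Since $W^*\le\mathcal T^\pi W^*$, Lemma 2(a) gives $W^*\le W^\pi$ on $\pi$-histories. Hence $U^*\le\bar\eta-W^*(x_0,\bar\eta)$.

For the policy in the theorem, (5) holds with equality for $w(H_t)=W^*(H_t,\eta_t)$. Lemma 2(b) shows that this policy attains the bound. The last expression in (7) follows from (4). ∎

### C. Proof of Corollary 5

Fix $T$ and the variables $\eta_t$. Put
$$g_t=(\eta_t-r_t-\gamma\eta_{t+1})_+,\qquad w_{T+1}=0,\qquad w_t=g_t+\gamma c\,\mathbb E[w_{t+1}^2\mid H_t]^{1/2}.$$
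For $g,g'\ge0$ and $m>0$,
$$\frac{(g+g')^2}{m}=\inf_{0<u<m}\Big\{\frac{g^2}u+\frac{g'^2}{m-u}\Big\}.$$
Backward induction with this identity shows that the infimum of the expectation in (8) over the $u_t$ is $w_0^2/\bar u$. Optimizing $\bar u$ turns the objective into $\eta_0-w_0$.

By dynamic programming, the least $w_0$ over $\eta_1,\dots,\eta_T$ is the $(T+1)$-th iterate of $\mathcal T^\pi$ started from $(\eta+B)_+$, evaluated at $(x_0,\eta_0)$. Here we use that $\zeta=-B$ is optimal in the innermost step. These iterates lie above $W^\pi$ and converge to it uniformly.

Finally, $\eta-W^\pi(x_0,\eta)$ is nondecreasing, and by (4) it is constant for $\eta\ge\bar\eta$. Its supremum is therefore $U^\pi$. ∎

### D. Proof of Theorem 6

Choose $M'\in\mathfrak M(p)$ with $V_{M'}^\pi\le U^\pi+\epsilon$. Let $\mathcal S'_x$ be its set of states with feature $x$, and let $K_0$ be a common multiple of the numbers $|\mathcal S'_x|$.

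Consider maps $f$ that send each $\{x\}\times\{1,\dots,K\}$ onto $\mathcal S'_x$ with fibres of equal size, and that send $(x_0,1)$ to the initial state of $M'$. Define $M_f$ as follows: from state $s$, make an $M'$-transition from $f(s)$ to some $s'$, and then move to a uniform point of $f^{-1}(s')$. Then $M_f\in\mathfrak M(p)$. Since (1) depends only on the distribution of values, $V^\pi_{M_f}=V^\pi_{M'}$.

Choose $f$ uniformly at random. The resulting trajectory law and the law under $\bar M_K$ have the same feature–action marginal. Both are invariant under all feature-preserving permutations of the states that fix $(x_0,1)$. Hence, given the feature–action path and given that no state repeats, both are uniform on the same set of label sequences.

Under either law, the conditional probability of a repeat is at most $\binom{n+1}2K_0/K\le K_0n^2/K$. This bounds their total variation distance. Under each $M_f$, the event $\widehat U>U^\pi+\epsilon$ has probability at most $\alpha$, and the result follows. ∎

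### E. Path-Law Adversaries and Proof of Theorem 7

**Lemma 9 (Saved budget).** Let $q\ll p$ be a feature law along $\pi$. Suppose that the likelihood ratio $L(h)$ of $q$ to $p$ is at most $(1+\delta)^t$ on every $\pi$-history of depth $t$. Then $U^\pi\le\mathbb E_q\sum_t\gamma^tr_t$.

*Proof.* For a $q$-possible history $h$ of depth $t$, let $b(h)=c^{2t}/L(h)\ge1$. Let $R(h)$ be the expected discounted return from $h$ under $q$. Put $D(h,\eta)=(\eta-R(h))_+/\sqrt{b(h)}$, and put $D=0$ on the other histories.

Write $p_y$ and $q_y$ for the two transition laws at $h$. When $q_y>0$ we have $b(hay)=c^2b(h)p_y/q_y$. Cauchy–Schwarz therefore gives
$$\sum_yq_y\big(\zeta-R(hay)\big)\le c\sqrt{b(h)}\sum_y\sqrt{q_yp_y}\,D(hay,\zeta)\le c\sqrt{b(h)}\,\|D(haY,\zeta)\|_{h,a}.$$
Insert this into
$$\eta-R(h)=(\eta-r(h,a)-\gamma\zeta)+\gamma\sum_yq_y\big(\zeta-R(hay)\big),$$
and divide by $\sqrt{b(h)}\ge1$. We obtain $D\le\mathcal T^\pi D$, so $D\le W^\pi$ by Lemma 2(a). Since $b(x_0)=1$, Theorem 4 gives $U^\pi\le R(x_0)$. ∎

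*Proof of Theorem 7.* Put $\rho=\log(1+\delta)$ and $R_t=\sum_{k<t}r_k$. Let $g$ denote the right side of (9). We use the identity
$$\sum_{t\ge0}\gamma^tr_t=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}R_t.\tag{15}$$

*Lower bound.* In any model, the minimizers in (2) define a path law $Q$ whose expected return is $V_M^\pi$. Since $\mathrm{KL}\le\log(1+\chi^2)$, the chain rule bounds the relative entropy of its first $t$ transitions by $t\rho$. For $\theta>0$, the entropy inequality and the Perron–Frobenius theorem give
$$\theta\,\mathbb E_QR_t\ge-\log\mathbb E\,e^{-\theta R_t}-t\rho\ge-t\big(\Lambda(\theta)+\rho\big)-C_\theta .$$
The constant $C_\theta$ depends only on $\theta$, the rewards and the feature chain. By (15), $\liminf_{\gamma\uparrow1}(1-\gamma)U^\pi\ge g$.

*Upper bound.* For an irreducible finite chain and any initial feature, $R_m/m$ satisfies the large deviation principle with the convex rate function
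$$I(z)=\sup_{\theta\in\mathbb R}\{-\theta z-\Lambda(\theta)\}$$
[22, Thm. 3.1.2]. It vanishes at the stationary mean $\bar r$. Thus $\Lambda(\theta)\ge-\theta\bar r$ for all $\theta$, and $g\le\bar r$.

For $\theta>0$, the definition of $g$ gives $-\theta g-\Lambda(\theta)\le\rho$. For $\theta\le0$, the same expression is at most $\theta(\bar r-g)\le0$. So $I(g)\le\rho$. Fix $\epsilon>0$. By convexity along the segment from $g$ to $\bar r$, some $z<g+\epsilon$ has $I(z)<\rho$. Hence there is an $m$ such that
$$\Pr\nolimits_x\big(R_m\le m(g+\epsilon)\big)\ge e^{-\rho m}\quad\text{for every }x.$$

Divide time into blocks of length $m$. Let $q$ be nominal in the first block. In each later block, let it be the nominal law given the block's initial feature, conditioned on a block reward of at most $m(g+\epsilon)$.

At most $t/m$ conditioned blocks have begun by time $t$. Each contributes a factor of at most $e^{\rho m}$ to the likelihood ratio, so Lemma 9 applies. Under $q$ we have $R_t\le t(g+\epsilon)+O(m)$ surely. By (15), $\limsup_{\gamma\uparrow1}(1-\gamma)U^\pi\le g+\epsilon$. ∎

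### F. Proof of Theorem 8

*Part (a).* The features that follow successive visits to $(x,a)$ are i.i.d. with law $\bar P(\cdot\mid x,a)$. For the frequency $\hat w$ of an event of probability $w$ in $j$ trials, Chernoff's bound and $\mathrm{kl}(\hat w,w)\ge(\sqrt{\hat w}-\sqrt w)^2$ give
$$\Pr\big(|\sqrt{\hat w}-\sqrt w|>\sqrt{s/j}\big)\le2e^{-s}.$$
Take a union bound over $(x,a,y)$ and $j\le n$. With probability at least $1-\alpha$, whenever $N\ge1$,
$$\sqrt{\bar P}\le\sqrt{P^+}\le\sqrt{\bar P}+2\xi\quad\text{entrywise}.\tag{16}$$
Work on this event. The case $N=0$ is trivial.

By the first inequality in (16), the numbers $w(H_t)=\widehat W(X_t,\eta_t)$ satisfy (5) along $\widehat\pi$. Lemma 2(b) and Theorem 4 give $\widehat U\le U^{\widehat\pi}$.

Next let $W_k=\widehat{\mathcal T}^kW^*$ and $e_k=\sup(W_k-W^*)_+$, so that $e_0=0$. For $\zeta\in J$ we have $0\le W_k(y,\zeta)\le2\bar\eta$. The second inequality in (16) and the triangle inequality give, for each row,
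$$\|W_k(Y,\zeta)\|_{P^+}\le\|W^*(Y,\zeta)\|_{\bar P}+e_k+4\bar\eta\sqrt{|\mathcal X|}\,\xi .$$
Therefore $e_{k+1}\le\gamma c\,(e_k+4\bar\eta\sqrt{|\mathcal X|}\,\xi)$. Lemma 1 gives $|\widehat W-W_k|\le2B\gamma^k$. Evaluating at $(x_0,\bar\eta)$ proves (10).

Let $d$ be the stationary law of the feature–action chain. By geometric mixing, each visit count has mean squared deviation $O(n)$ from $nd(x,a)$. So $N\ge n\min d/2$ with probability $1-O(1/n)$, and then $\xi=\widetilde O(n^{-1/2})$.

If $\gamma c\le1$, take $k=\lceil\log(1/\xi)/\log(1/\gamma)\rceil$ in (10), which gives $O(\xi\log(1/\xi))$. If $\gamma c>1$, take $k=\lceil\log(1/\xi)/\log c\rceil$, which gives $O(\gamma^k)=O(\xi^{2\kappa})$.

*Part (b).* Let $\mathcal X=\{\mathsf g,\mathsf b\}$, $x_0=\mathsf g$ and $\mathcal A=\{1,2\}$, with $\pi_b$ uniform. Set $r(\mathsf g,1)=0$, and set all other rewards to $-1$. Let $\bar P(\mathsf b\mid\mathsf g,1)=\omega$, and let all other rows be uniform. Take $\omega=0$ for $\bar P_0$ and $\omega=1/(4n)$ for $\bar P_1$.

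Under $\pi_b$, each feature follows each feature with probability at least $1/4$, so coverage and mixing are uniform. The two data laws are within $n\omega=1/4$ in total variation. Under $\bar P_0$, always playing action 1 gives $U^*=0$. It therefore suffices to show that $U^\pi\le-c_0n^{-\kappa}$ for every $\pi$ under $\bar P_1$.

First, a policy that begins with action 2 has value at most $-1$. Otherwise, for large $n$, the adversary in $\bar M$ can give $\mathsf b$ probability $\omega+\sqrt{\delta\omega(1-\omega)}$ in the first step. In both cases,
$$U^\pi\le-\gamma\sqrt{\delta\omega(1-\omega)}.\tag{17}$$

Second, let $T=\lceil\log(4n)/\log(1+\delta)\rceil$, and follow the $\pi$-history whose features are all $\mathsf g$. If $\pi$ plays action 2 on this history before time $T$, apply Lemma 9 with $q=p$. Otherwise, let $q$ send the transition from this history at time $T-1$ to $\mathsf b$ with certainty, and let $q$ be nominal elsewhere. Its likelihood ratio equals one before time $T$ and is at most $4n\le(1+\delta)^T$ afterward.

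In both cases, Lemma 9 gives, for large $n$,
$$U^\pi\le-(1-\omega)^T\gamma^T\le-\frac\gamma2\,(4n)^{-\log(1/\gamma)/\log(1+\delta)}.\tag{18}$$
Together, (17) and (18) prove the claim. ∎

## VII. Examples

Both examples have one action and Markov features. With one-hot features, the algorithm of [1] has the same output law in every model of $\mathfrak M(p)$. As its budgets grow and its floor shrinks, it therefore estimates $\bar V$, the robust value of $\bar M$, whichever model generated the data.

### A. Independent Rewards

Let the rewards be independent fair signs, and let $\delta\le1$. As $\gamma\uparrow1$, we have $(1-\gamma)\bar V\to-\sqrt\delta$. In Theorem 7, $\Lambda(\theta)=\log\cosh\theta$, so the limit of $(1-\gamma)U^*$ is $-(1+o(1))\sqrt{2\delta}$ as $\delta\downarrow0$. Even for coin flips and a small radius, removing the closure assumption multiplies the robustness penalty by $\sqrt2$.

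### B. A Gap of Almost the Whole Range

Fix $\delta>0$ and $\omega\in(0,1)$, and choose $m$ with $(1+\delta)^m\ge1/\omega$. The chain has a good path of $m$ states with reward $1$, and a bad path of $m+1$ states with reward $-1$. It starts at the beginning of the good path. At the end of either path, it enters the bad path with probability $\omega$, and the good path otherwise.

In $\bar M$, the adversary can raise this probability to at most $\omega'=\omega+\sqrt{\delta\omega}$. The $j$-th draw takes effect no earlier than time $jm$, so
$$(1-\gamma)\bar V\ge1-2\omega'(m+1)(1-\gamma)\sum_{j\ge1}\gamma^{jm}\ge1-4\omega'.$$
The law that always selects the bad path satisfies the hypothesis of Lemma 9. Hence
$$(1-\gamma)U^*\le1-2\gamma^m .$$

Take $\omega$ small, and then $\gamma$ close to one. There is then an ergodic MDP on which robust Q-learning reports nearly the largest possible value, while the true robust value is nearly the smallest. This is consistent with the theorem of [1], whose approximation terms must be large in that MDP.

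## VIII. Limitations

The value $U^*$ is optimal among deterministic feature-based policies, from a specified initial state. We do not treat randomized policies. The extremal models may be large, and we impose no common bound on their mixing times; a known bound on size or mixing could raise the certificate.

Theorem 4 and Corollary 5 allow arbitrary features. The finite-sample result requires Markov features and a table over $\mathcal X$. Its exponent in $n$ is optimal, but we make no such claim for its constants.

## IX. Conclusion

A feature trajectory does not determine the rectangular $\chi^2$-robust value, but it does determine a sharp lower bound. That bound is computed by replacing the hinge in the robust Bellman target with a shortfall function and carrying the dual variable from step to step. The resulting operator contracts for every discount factor. For Markov features, the bound is entropic over long horizons, and it can be certified at the parametric rate, up to logarithms, exactly when $\gamma^2(1+\delta)\le1$.
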